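# Per-User Privacy Amplification by a Single Swap

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Personalized services need an estimate of each user's own histogram, so a shuffler cannot mix all reports together. The paper *Per-User Histograms in the Shuffle Model* (henceforth PUH) therefore clusters the users by their noisy histograms and shuffles inside each cluster. Its main result (PUH, Theorem 2) says that a user gains privacy when their cluster contains many similar users.

The proof in PUH is short because it cites the amplification theorem of Feldman et al. (2022). That theorem rests on writing the other users' reports as mixtures containing "clones" of the target, simulating the protocol from the clone counts, and bounding a divergence between two mixtures of binomials. This leads to our question: *"Can amplification be read directly from the symmetry of the shuffler?"*

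We show that it can. Our proof exchanges two variables in an integral and then applies the Chernoff bound. It cites no amplification or composition theorem and builds no auxiliary mechanism.

One part of the original statement needs correction. The PUH bound has a large-budget case and a small-budget case, and **the small-budget case is false as printed** for clusters of large diameter. We prove a single bound, valid for all parameters, which gives the large-budget case in full. It gives the small-budget case on a range containing the one that the original argument supports. A counterexample shows that a restriction on the range is unavoidable.

## 2 Preliminary

**Notations.** A histogram $H\in\mathbb N^d$ has total count $s_H>0$ and normalization $\bar H=H/s_H$. Noisy vectors are normalized in the same way. The distribution $Lap(t)$ has density $e^{-|x|/t}/(2t)$. Statements using $\mathcal O(\cdot)$ have absolute constants and, as usual, take $\delta\le 1/2$.

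**Definition 1** ($c$-Neighboring Histograms)**.** *$H$ and $H'$ are $c$-neighboring if $s_H=s_{H'}$ and $\|H-H'\|_1\le\lfloor cs_H\rfloor$. In particular, $\|\bar H-\bar H'\|_1\le c$.*

Throughout, $\mathcal H=(H_1,\dots,H_n)$ is a dataset, and $\mathcal H'$ replaces $H_i$ by an arbitrary $c$-neighbor $H_i'$. We write $\Pr,\mathbb E$ for a run on $\mathcal H$ and $\Pr'$ for a run on $\mathcal H'$. The server's view is $O$. It includes the group $G_i$ that contains user $i$.

The privacy parameter in PUH depends on this random group. We make its meaning explicit.

**Definition 2** (Per-User Histogram Differential Privacy)**.** *User $i$ has $(\epsilon'(\cdot),\delta,c)$-hDP if, for every $G\ni i$ and every event $E$,*

$$\Pr[O\in E,\ G_i=G]\le e^{\epsilon'(G)}\,{\Pr}'[O\in E,\ G_i=G]+\delta\Pr[G_i=G],\tag{1}$$

*and the same holds with $\Pr$ and $\Pr'$ exchanged.*

The additive errors sum to $\delta$ over all groups. Thus, if $\epsilon'(G_i)\le\eta$ almost surely, Eq. 1 gives the ordinary guarantee $\Pr[O\in E]\le e^{\eta}\Pr'[O\in E]+\delta$.

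**Chernoff bound** (see Dubhashi & Panconesi (2009), Theorem 1.1)**.** Let $S$ be a sum of independent variables in $[0,b]$, with $\mathbb ES=\mu$, and let $0<\theta<1$. Each of the events $S>(1+\theta)\mu$ and $S<(1-\theta)\mu$ has probability at most $e^{-\theta^2\mu/(3b)}$.

## 3 Proposed Analysis

**Problem Setting.** There are $n$ users, a trusted shuffler and an untrusted server. The privacy budget is split into positive parts $\epsilon_1$ and $\epsilon_2=\epsilon-\epsilon_1$.

### 3.1 Protocol Description

Algorithm 1 of PUH has three steps.

1. User $j$ draws $W_j=\bar H_j+Lap(2c/\epsilon_1)^{\otimes d}$ and $T_j=\bar H_j+Lap(2c/\epsilon_2)^{\otimes d}$ independently, and forms $R_j=\alpha T_j+(1-\alpha)W_j$.
2. The shuffler partitions the users by clustering the set $\{W_1,\dots,W_n\}$.
3. The shuffler permutes the $\bar R_j$ uniformly within each group. The view $O$ consists of the permuted reports and the partition.

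PUH uses $\alpha=\epsilon_1^2/(\epsilon_1^2+\epsilon_2^2)$ in its algorithm and the complementary weight in its utility proof. Our analysis covers every $\alpha$.

The clustering may be any randomized procedure. Since it acts on a set of points, we take it to be *label-blind*: relabeling the users relabels the partition, in distribution. An order-dependent routine has this property when its points are supplied in random order.

**Key Idea.** Let $X_j=(W_j,T_j)$ have density $p_j$. Multiplying the joint density by $p_i(X_j)/p_j(X_j)$ makes users $i$ and $j$ exchangeable. If they share a group, the server cannot notice when they are swapped. Hence a function of $X_i$ can be traded for a weighted average over the *other* users, and this average concentrates.

**Lemma 1** (Swap Lemma)**.** *Let $X_1,\dots,X_n$ be independent with positive densities $p_1,\dots,p_n$. Let $J\subseteq[n]\setminus\{i\}$ be nonempty, with $p_i/p_j\le b$ for $j\in J$, and put $Y_j=p_i(X_j)/p_j(X_j)$. Suppose $F\ge0$ is unchanged by exchanging coordinates $i$ and $j$, for each $j\in J$. Then for every function $h\ge0$,*

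$$\mathbb E\big[F(X)\,h(X_i)\big]\ \ge\ \mathbb E\left[F(X)\,\frac{\sum_{j\in J}Y_j\,h(X_j)}{b+\sum_{j\in J}Y_j}\right].\tag{2}$$

**Illustrative Example.** If all the densities are equal, then $Y_j=1$ and we may take $b=1$. Exchangeability lets us replace $h(X_i)$ by the average of $h$ over $J\cup\{i\}$, and dropping the $i$-th term gives Eq. 2. The lemma says that importance weights extend this step to users with different data.

### 3.2 Privacy Analysis

For a set of users $Q$, define

$$r(Q)=\max_{j,l\in Q}\|\bar H_j-\bar H_l\|_1,\qquad \lambda(Q)=\epsilon_2\Big(1+\frac{r(Q)}{c}\Big).$$

**Theorem 2** (Per-User Amplification)**.** *For every $\delta\in(0,1)$, user $i$ has $(\epsilon'(\cdot),\delta,c)$-hDP with*

$$\epsilon'(G)=4\epsilon_1+\frac{\epsilon_2}{2}\min\left\{1,\ \min_{i\in Q\subseteq G}9\,e^{\lambda(Q)/3}\sqrt{\frac{\log(2/\delta)}{|Q|}}\right\}.\tag{3}$$

PUH assumes $\epsilon_2\le\log\big(|G|/(16\log(2/\delta))\big)$. Theorem 2 needs no such condition. In the form used by PUH, it reads as follows.

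**Corollary 3.** *For every $\epsilon_2$, and in particular for $\epsilon_2>1$,*

$$\epsilon'(G)=\mathcal O\left(\epsilon_1+\min\left\{\epsilon_2,\ \min_{i\in Q\subseteq G}\sqrt{e^{\lambda(Q)}\frac{\log(1/\delta)}{|Q|}}\right\}\right).\tag{4}$$

*For $\epsilon_2\le1$, with the inner minimum restricted to sets satisfying $\lambda(Q)\le3\log(e/\epsilon_2)$,*

$$\epsilon'(G)=\mathcal O\left(\epsilon_1+\epsilon_2\min\left\{1,\ \min_{i\in Q\subseteq G}\Big(1+\frac{r(Q)}c\Big)\sqrt{\frac{\log(1/\delta)}{|Q|}}\right\}\right).\tag{5}$$

The printed formula for $r(Q)$ in PUH uses raw counts and maximizes over the whole group. That reading is covered by taking $Q=G$, because normalization does not increase the $\ell_1$ distance between integer histograms. This is clear for equal totals. Otherwise the larger total $s$ is at least 2, and $\|\bar H_j-\bar H_l\|_1\le2\|H_j-H_l\|_1/s$.

PUH states Eq. 5 with no restriction on $\lambda(Q)$. Its proof applies the small-parameter form of the bound of Feldman et al. (2022) with local parameter $\lambda(Q)$, which is justified only when $\lambda(Q)=\mathcal O(1)$. The next result shows that the unrestricted claim fails.

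**Theorem 4** (Limits of Amplification)**.** *For either of the weights $\alpha$ in PUH, there is a sequence of instances with $\epsilon_2=1$ and $\delta=1/10$ such that:*

- *the clustering is label-blind and the group-size condition of PUH holds;*
- *the unrestricted right side of Eq. 5 tends to $0$;*
- *user $i$ does not have $(0.04,\delta,c)$-hDP.*

*If the clustering may use the users' labels, the last two conclusions can hold even with $r(G_i)=0$.*

Intuitively, a user who is far from the rest of the group remains recognizable unless the group is exponentially large in that distance. So Eq. 3 must contain a factor exponential in $\lambda(Q)$, and label-blindness cannot simply be dropped.

## 4 Discussion and Future Work

**The released reports.** The proof in PUH composes the release of the $W_j$ with a shuffle of the $T_j$. The protocol, however, shuffles the $R_j$, and computing these requires knowing which $T_j$ belongs with which $W_j$. We avoid this difficulty by swapping whole pairs.

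Our proof also covers the release that PUH analyzes, and there the clustering can be arbitrary. Condition on all the $W_j$ and on the partition, run Appendix C with $X_j=T_j$, and integrate at the cost of a factor $e^{\epsilon_1/2}$.

**General local randomizers.** The same argument reproves the shuffling rate that PUH imports. Suppose all $n$ outputs of an $\epsilon_0$-locally private randomizer are shuffled. In Appendix C, omit the $W_j$ and take

$$\beta=e^{-\epsilon_0},\qquad b=2e^{\epsilon_0},\qquad\mu=n-1,\qquad\theta=\sqrt{6e^{\epsilon_0}\log(2/\delta)/(n-1)}.$$

For $\theta\le1/6$, the resulting privacy parameter is $-\log(1-3\theta(1-\beta))\le6(1-e^{-\epsilon_0})\theta$.

**Adaptive randomizers.** Feldman et al. (2022) also allow adaptively chosen randomizers, which PUH does not need. We leave open whether a swap argument reaches that setting.

## References

Borja Balle, Gilles Barthe, and Marco Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*, 2018.

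Borja Balle, James Bell, Adrià Gascón, and Kobbi Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

Devdatt Dubhashi and Alessandro Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

Úlfar Erlingsson, Vitaly Feldman, Ilya Mironov, Ananth Raghunathan, Kunal Talwar, and Abhradeep Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In *SODA*, 2019.

Vitaly Feldman, Audra McMillan, and Kunal Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS 2021*, 2022. arXiv:2012.12803.

Vitaly Feldman, Audra McMillan, and Kunal Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. In *SODA*, 2023. arXiv:2208.04591.

Jacob Imola, Amrita Roy Chowdhury, and Kamalika Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. arXiv:2405.02665, 2024.

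PUH. *Per-User Histograms in the Shuffle Model*. Manuscript.

Pengcheng Su, Haibo Cheng, and Ping Wang. A unified framework and efficient computation for privacy amplification via shuffling. arXiv:2504.07414, 2025.

Shun Takagi and Seng Pei Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

Ryan J. Tibshirani, Rina Foygel Barber, Emmanuel J. Candès, and Aaditya Ramdas. Conformal prediction under covariate shift. In *NeurIPS*, 2019.

## A Related Work

Erlingsson et al. (2019) proved amplification for general local randomizers. They already use a single random swap, but analyze it one output at a time through advanced composition. The resulting dependence on the local parameter is too weak for Eq. 4.

The closest arguments are the privacy blanket of Balle et al. (2019) and the clone reduction of Feldman et al. (2022). Both write each other user's report as a mixture, pass to a more informative experiment, and analyze that experiment given a binomial number of users drawn from the shared component. Feldman et al. (2023) refine the clone reduction, and Imola et al. (2024) extend it to metric privacy. Su et al. (2025) unify the two approaches, and Takagi & Liew (2026) derive sharp asymptotics for the blanket bound.

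We retain two ideas from this line of work. That other users can stand in for the target is the intuition behind clones. That symmetry produces a concentrated sum of likelihood ratios appears in Balle et al. (2019). Lemma 1 produces such a sum in the original experiment, so the other users' mixtures, the reduction and the binomial count all disappear.

The ratio in Eq. 2 is a self-normalized importance sampling estimate. Similar weights restore exchangeability in conformal prediction (Tibshirani et al., 2019). Splitting off the common part of the target's two distributions, as in Eq. 6 below, is a standard device from amplification by subsampling (Balle et al., 2018). We know of no earlier proof of shuffle amplification through Eq. 2.

## B Proof of Lemma 1

*Proof.* With $U=\sum_{j\in J}Y_j$, we have

$$\mathbb E[F(X)h(X_i)]=\sum_{j\in J}\mathbb E\Big[Y_j\,\frac{F(X)h(X_i)}{U}\Big].$$

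In the $j$-th term, $Y_j$ times the joint density equals $p_i(x_i)p_i(x_j)\prod_{l\ne i,j}p_l(x_l)$. Exchange the integration variables $x_i$ and $x_j$. This product and $F$ are unchanged, $h(x_i)$ becomes $h(x_j)$, and $U$ becomes $U-Y_j+p_i(x_i)/p_j(x_i)\le U+b$. So the term is at least $\mathbb E[Y_jF(X)h(X_j)/(U+b)]$. Now sum over $j$. □

## C Proof of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $u_j,v_j$ be the densities of $W_j,T_j$ under $\mathcal H$, and let $u_i',v_i'$ be those of user $i$ under $\mathcal H'$. Moving the center of $Lap(t)^{\otimes d}$ by $\ell_1$ distance $\rho$ changes its log-density by at most $\rho/t$. Hence

$$|\log(u_i'/u_i)|\le\epsilon_1/2,\qquad|\log(v_i'/v_i)|\le\epsilon_2/2,$$

and Eq. 1 always holds with parameter $\epsilon/2$.

Fix $G\ni i$ and a set $Q$ attaining the inner minimum in Eq. 3. Put

$$J=Q\setminus\{i\},\qquad\lambda=\lambda(Q),\qquad\theta=3e^{\lambda/3}\sqrt{\log(2/\delta)/|Q|}.$$

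If $\epsilon_1>\epsilon_2/6$ or $3\theta\ge1$, then $\epsilon'(G)\ge\epsilon/2$ and we are done. Otherwise $|Q|\ge3$. For $j\in J$, both $\bar H_i$ and $\bar H_i'$ lie within $r(Q)+c$ of $\bar H_j$, so

$$e^{-\lambda/12}\le u_i/u_j\le e^{\lambda/12},\qquad v_i/v_j\le e^{\lambda/2},\qquad v_i'/v_j\le e^{\lambda/2}.$$

**Step 1: swap.** Let $\beta=e^{-\epsilon_2/2}$ and define $h$ by

$$v_i'/v_i=\beta+(1-\beta)h.\tag{6}$$

Then $h\ge0$ and $\int hv_i=1$. Since $\beta\ge\beta^2v_i'/v_i$, we also have $h\le(1+\beta)v_i'/v_i\le2v_i'/v_i$. Thus, with $p_j=u_jv_j$ and $b=2e^{7\lambda/12}$, every summand of

$$U=\sum_{j\in J}Y_j\qquad\text{and}\qquad V=\sum_{j\in J}Y_jh(T_j)$$

lies in $[0,b]$.

Let $A=\{O\in E,\ G_i=G\}$, and let $F(x)$ be the probability of $A$ given $X=x$. This function is the same for both datasets. It is unchanged by exchanging $x_i$ and $x_j$ for $j\in G$, because the clustering is label-blind and $G$ is shuffled uniformly. By Eq. 6 and Lemma 1,

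$${\Pr}'[A]=\mathbb E\Big[F(X)\,\frac{u_i'(W_i)\,v_i'(T_i)}{u_i(W_i)\,v_i(T_i)}\Big]\ge e^{-\epsilon_1/2}\,\mathbb E\Big[F(X)\Big(\beta+(1-\beta)\frac{V}{U+b}\Big)\Big].\tag{7}$$

**Step 2: concentrate.** Given $W=(W_1,\dots,W_n)$, each of $U$ and $V$ is a sum of independent variables. Since $\int v_i=\int hv_i=1$, they have the same conditional mean

$$\mu=\sum_{j\in J}\frac{u_i(W_j)}{u_j(W_j)}\ge\tfrac23|Q|\,e^{-\lambda/12}.$$

Therefore $\theta^2\mu/b\ge3\log(2/\delta)$, and in particular $b\le\theta\mu$. By the Chernoff bound, the event

$$B=\{U>(1+\theta)\mu\}\cup\{V<(1-\theta)\mu\}$$

satisfies $\Pr[B\mid W]\le\delta$. Given $W$, the partition is independent of the $T_j$, so $\Pr[A\cap B]\le\delta\Pr[G_i=G]$.

Outside $B$ we have $V/(U+b)\ge(1-\theta)/(1+2\theta)\ge1-3\theta$. The factor multiplying $F(X)$ in the last expectation of Eq. 7 is then at least $(1-3\theta)+3\theta\beta\ge\beta^{3\theta}$, by the weighted AM–GM inequality. Hence

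$${\Pr}'[A]\ge e^{-\epsilon_1/2-3\theta\epsilon_2/2}\,\big(\Pr[A]-\delta\Pr[G_i=G]\big),$$

which gives Eq. 1. The distance bounds we used are symmetric in $H_i$ and $H_i'$, so the reverse inequality follows in the same way. □

*Proof of Corollary 3.* Eq. 4 follows from $\epsilon_2e^{\lambda/3}\le\lambda e^{\lambda/3}\le6e^{\lambda/2}$. For Eq. 5, it suffices to show $e^{\lambda/3}\le e(1+r(Q)/c)$. This is immediate if $\lambda\le1$. If $1<\lambda\le3\log(e/\epsilon_2)$, then $e^{\lambda/3}\le e/\epsilon_2\le e\lambda/\epsilon_2=e(1+r(Q)/c)$. □

## D Proof of Theorem 4

*Proof.* Let the integer $K$ tend to infinity, and set

$$d=2,\qquad c=K^{-7},\qquad\epsilon_1=1/K,\qquad m=\lfloor e^{K/20}\rfloor,\qquad n=m^2.$$

Both weights in PUH satisfy $1/(1+K^2)\le\alpha<1$. Give every user $j\ne i$ the histogram $(K^7,K^7)$, and take the $c$-neighbors

$$H_i=(K^7+K,\ K^7-K),\qquad H_i'=(K^7+K+1,\ K^7-K-1).$$

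For $z\in\mathbb R^2$, write $z^*=(z[1]-z[2])/c$. Cluster by sorting the $W_j^*$, breaking ties at random, and cutting the list into blocks of size $m$. This rule is label-blind, and the group-size condition holds for large $K$.

We always have $|G_i|=m$ and $r(G_i)/c=K$. The unrestricted Eq. 5 therefore gives $\mathcal O(1/K+K/\sqrt m)\to0$. With raw counts $r(G_i)/c=2K^8$, and the limit is still $0$.

We now construct a test that distinguishes the datasets. Write $T_j^*=\bar H_j^*+N_j$ and $W_j^*=\bar H_j^*+KM_j$. The $N_j$ and $M_j$ are independent differences of two $Lap(2)$ variables, with density $\phi(x)=\frac1{16}(2+|x|)e^{-|x|/2}$. Here $\bar H_j^*=0$ for $j\ne i$, while $\bar H_i^*$ is $K$ or $K+1$ according to the dataset. Under either dataset, the following hold with probability tending to 1.

1. *Every Laplace variable has absolute value at most $K/8$ times its scale.* This fails with probability at most $4ne^{-K/8}\to0$. It implies $|N_j|\le K/2$ for all $j$, so $T_i^*=\max_jT_j^*$. It also implies $R_j^*=\mathcal O(K^2)$ and $R_j[1]+R_j[2]=1+\mathcal O(cK^2)$, so $\bar R_j^*=R_j^*+\mathcal O(K^{-3})$.

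2. *Every $j\in G_i$ has $|W_j^*-W_i^*|\le K^{-3}$.* With probability tending to 1, $|M_i|\le\log K$. In that case, within distance 1 of $W_i^*$, each other $W_j^*$ has density at least $\phi(\log K+3)/K\ge K^{-2}$ for large $K$. Each of the two intervals of length $K^{-3}$ adjacent to $W_i^*$ then contains at least $(n-1)K^{-5}\ge2m$ other users in expectation. By the Chernoff bound, both contain at least $m$ with probability tending to 1.

On these events, $\bar R_j^*=\alpha T_j^*+(1-\alpha)W_i^*+\mathcal O(K^{-3})$ for all $j\in G_i$. The server can compute

$$Z=\frac1\alpha\Big(\max_{j\in G_i}\bar R_j^*-\frac1m\sum_{j\in G_i}\bar R_j^*\Big)=T_i^*-\frac1m\sum_{j\in G_i}T_j^*+\mathcal O(1/K).$$

The $N_j$ are centered and independent of $G_i$, so the last average tends to $0$ in probability. Thus $Z-K$ converges in law to $N_i$ under $\mathcal H$ and to $1+N_i$ under $\mathcal H'$. With $\gamma=\Pr[N_i>1/2]=\frac9{16}e^{-1/4}<0.44$, we obtain

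$$\Pr[Z\le K+\tfrac12]\to1-\gamma,\qquad{\Pr}'[Z\le K+\tfrac12]\to\gamma.$$

Since $0.56>0.44\,e^{0.04}+0.1$, the guarantee $(0.04,\delta,c)$-hDP fails for large $K$.

For the last assertion, keep $K,m,\epsilon_1,\epsilon_2$. Give every user the histogram $(q,q)$, and set $c=1/q$ and $H_i'=(q+1,q-1)$. Group user $i$ with the $m-1$ other users whose $W_j^*$ are nearest to $W_i^*-\alpha K/(1-\alpha)$, and put everyone else in a second group. Then $r(G_i)=0$, and Eq. 5 gives $\mathcal O(1/K+1/\sqrt m)$.

Fix $K$. As $n\to\infty$, the selected $W_j^*$ converge in probability to their target. The laws of the $W_j^*$ and $T_j^*$ do not depend on $q$, and letting $q\to\infty$ afterwards removes the normalization error. So $Z$ converges in law to the maximum minus the mean of $m$ independent numbers. Of these, $m-1$ have density $\phi$, and the remaining one is $K+N_i$ under $\mathcal H$ and $K+1+N_i$ under $\mathcal H'$. This is the statistic analyzed above, so the same test succeeds for large $K$. □
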